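\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\dbH}{\mathbb H}
\newcommand{\dbS}{\mathbb S}
\newcommand{\dbU}{\mathbb U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Null Control of a Stochastic Heat Equation in Finite Transposition Spaces: Optimal Accuracy and Minimal Dimension}
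\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely controls from finite transposition spaces can steer a stochastic heat equation to zero. The noise is multiplicative with a constant coefficient. The control acts in the drift on a subregion, and its norm is at most a fixed number larger than that of the minimal null control. The initial state is deterministic and does not vanish identically outside the closure of the control region. We prove that the best terminal error at Wiener chaos order $M$ is $\exp(-\Theta(M^2\log^2M))$. We deduce that the smallest finite transposition space reaching the error $\eps$ has dimension $\exp\big(\Theta(\log^{3/2}(1/\eps)/\log\log(1/\eps))\big)$, so no algebraic rate in the number of unknowns is possible. For an interval controlled on a subinterval adjacent to one endpoint, we find the exact constants in both exponents.
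\end{abstract}

\section{Introduction}

This paper concerns the numerical null control of stochastic parabolic equations. The finite transposition method was introduced by \citet{WZ11} and extended to backward stochastic heat equations by \citet{LWWZ21}. It is a Galerkin method on a space $\dbH_{N,M}(\dbS_n)$ built from $N$ time steps, $n$ eigenfunctions, and polynomials of degree at most $M$ in the past Brownian increments. One of the two applications proposed by \citet{LWWZ21} is the computation of null controls. We ask how good any control taken from these spaces can be. Three features separate this question from the usual error analysis:
\begin{itemize}
\item Multiplicative noise moves the state into chaoses of order above $M$, on which the control has no direct effect.
\item Null controls are far from unique. The truncation error of one of them gives no lower bound, and, as it turns out, the natural Galerkin control is far from the best.
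\item The control cannot act quickly outside its own region, so the chaos order interacts with the geometry.
\end{itemize}

The existing error analysis of the method consists of upper bounds for the backward equation. Besides the estimates of \citet{LWWZ21}, squared errors $O(N^{-1}+M^{-1})$ and $O(N^{-1}+M^{-r})$ were obtained in finite dimensions, under Malliavin regularity, by \citet{WWZ26a,WWZ26b}. Another chaos method is analyzed by \citet{BL14}. On the control side, one localized drift control gives null controllability when the noise coefficient is independent of the space variable \citep{Lu11}, or analytic on a torus \citep{LW26}. It may fail for a smooth coefficient \citep{HL26}. For discretized parabolic systems, the standard goal is a bounded family of controls whose terminal errors tend to zero \citep[e.g.,][]{Boyer13,LPP26}. We know of no earlier work that gives the optimal terminal error in terms of the chaos order, or a lower bound for it.

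We study the equation $dy=(\Delta y+\chi_{D_0}u)dt+ay\,dW$ with a constant $a\neq0$. The initial state is deterministic and does not vanish identically outside $\overline{D_0}$. The controls satisfy $\|u\|\le K$, where $K$ exceeds the norm of the minimal null control. Let $r_M$ be the best root mean square terminal error at chaos order $M$. Let $\cN(\eps)$ be the least dimension of a space $\dbH_{N,M}(\dbS_n)$ in which the error $\eps$ can be reached. In every smooth bounded domain we prove that
\[
\log\frac1{r_M}\asymp (M\log M)^2,\qquad
\log\cN(\eps)\asymp\frac{\log^{3/2}(1/\eps)}{\log\log(1/\eps)}
\]
(Theorems \ref{th-upper}, \ref{th-lower} and \ref{th-dim}). For the domain $(0,\pi)$ and $D_0=(0,b)$, we obtain the exact asymptotics
\[
\log\frac1{r_M}\sim\frac{T-\theta_K}{4\log^2\cot(b/4)}(M\log M)^2,\qquad
\log\cN(\eps)\sim\frac{4\log\cot(b/4)}{\sqrt{T-\theta_K}}\,\frac{\log^{3/2}(1/\eps)}{\log\log(1/\eps)}
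\]
(Theorems \ref{th-1d} and \ref{th-dim}). Here $\theta_K$ is the earliest time from which a null control of norm at most $K$ can keep the state zero outside $D_0$.

Two comparisons put these rates in perspective. Truncating the terminal datum in the dual functional of \citet{LWWZ21} leaves an error of at least $\exp(-(1+o(1))M\log M)$, so the exponent can be squared at the same chaos order. When the control acts on the whole domain, $\log(1/r_M)\asymp2^M$.

Let us state the scope of these results. First, the equation is deliberately simple. Its minimal null control is a geometric Brownian motion times a deterministic function. Our lower bounds thus express a limitation of polynomial chaos spaces, and they do not apply to spaces designed for this equation. Second, errors are measured by applying the control to the continuous equation. Third, the bound $K$ is kept fixed, and the time grid in $\cN(\eps)$ is uniform, as in \citet{LWWZ21}.

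Section \ref{sec2} formulates the problem. Section \ref{sec3} translates it into a control problem for the deterministic heat equation with an actuator that fails at a random time. Section \ref{sec4} treats the chaos order, and Section \ref{sec5} the full discretization. The two comparisons are proved in Section \ref{sec6}.

\section{The null control problem}\label{sec2}

We first fix the notation. Let $T>0$, and let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. Let $D\subset\mathbb R^\ell$ be a bounded connected open set with smooth boundary, and let $D_0\subset D$ be open and nonempty. Put $H=L^2(D)$ and $U=L^2(D_0)$. Let $B:U\to H$ be the extension by zero, so that $B^*$ is the restriction to $D_0$.

Let $A$ be the Dirichlet Laplacian, with orthonormal eigenfunctions $A\phi_i=-\lambda_i\phi_i$, where $0<\lambda_1\le\lambda_2\le\cdots$. Set
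\[
\dbS_n=\operatorname{span}\{\phi_1,\dots,\phi_n\},\qquad E_\lambda=\operatorname{span}\{\phi_i:\lambda_i\le\lambda\},
\]
and let $\Pi_\lambda$ be the orthogonal projection onto $E_\lambda$. The letters $\cC$ and $c$ denote positive constants that may change from line to line and are independent of $N,M,n,\eps$.

Fix $a\in\mathbb R\setminus\{0\}$ and $y_0\in H$, and write $\kappa=a^2$. For $u$ in the space $L^2_{\mathbb F}(0,T;U)$ of adapted square integrable processes, let $y$ be the mild solution of
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dy(t)=\big(Ay(t)+Bu(t)\big)dt+ay(t)\,dW(t),\quad t\in(0,T],\\
&y(0)=y_0.
\end{aligned}\right.
\end{equation}
The norm and the terminal error of $u$ are
\[
\|u\|=\Big(\E\int_0^T\|u(t)\|_U^2dt\Big)^{1/2},\qquad R(u)=\big(\E\|y(T)\|_H^2\big)^{1/2}.
\]

\begin{definition}
For $\theta\in(0,T]$, let $\cK(\theta)$ be the infimum of $\|u\|$ over all controls such that $y(T)=0$ and $(I-BB^*)y(t)=0$ a.s. for every $t\in[\theta,T]$. For $K\ge\cK(T)$, the \emph{clearing time} is
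\[
\theta_K=\inf\{\theta\in(0,T]:\cK(\theta)\le K\}.
\]
\end{definition}

Thus $\cK(T)$ is the norm of the minimal null control. We use two assumptions.

\smallskip
\textbf{(A1)} $d_0:=\operatorname{ess\,sup}\{\dist(x,D_0):y_0(x)\ne0\}>0$.

\smallskip
\textbf{(A2)} $K>\cK(T)$.

\smallskip
For $K<\cK(T)$, weak compactness shows that $R$ is bounded away from zero on $\{\|u\|\le K\}$.

We next recall the spaces of \citet[Section 3]{LWWZ21}. Let $\tau=T/N$, $t_j=j\tau$ and $\Delta_jW=W(t_j)-W(t_{j-1})$. For a Hilbert space $X$, the \emph{finite transposition space} $\dbH_{N,M}(X)$ consists of the processes which on each $[t_j,t_{j+1})$ equal a polynomial of total degree at most $M$ in $\Delta_1W,\dots,\Delta_jW$, with coefficients in $X$. Hence
\begin{equation}\label{dim}
\dim\dbH_{N,M}(\dbS_n)=n\sum_{j=0}^{N-1}\binom{j+M}{M}=n\binom{N+M}{M+1}.
\end{equation}
For \eqref{sys}, the duality formula in \citet[Theorem 2.2]{LWWZ21} gives the control as $B^*z$, where $z$ is an adjoint state. The method therefore produces controls in $B^*\dbH_{N,M}(\dbS_n)$.

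Let $\Gamma_M$ be the orthogonal projection onto the Wiener chaoses of orders $0,\dots,M$, and put
\[
\dbU_M=\{u\in L^2_{\mathbb F}(0,T;U):\Gamma_Mu(t)=u(t)\text{ for a.e. }t\}.
\]
This space contains $B^*\dbH_{N,M}(\dbS_n)$ for all $N$ and $n$.

\begin{definition}
The \emph{optimal error} and the \emph{minimal dimension} are
\begin{align*}
r_M&=\inf\{R(u):u\in\dbU_M,\ \|u\|\le K\},\\
\cN(\eps)&=\inf\{\dim\dbH_{N,M}(\dbS_n):\|u\|\le K\text{ and }R(u)\le\eps\text{ for some }u\in B^*\dbH_{N,M}(\dbS_n)\}.
\end{align*}
\end{definition}

We need three known facts about the deterministic heat equation.

\begin{theorem}\label{th-known}
{\rm(i)} \citep{LR95,JL99} For $\lambda\ge\lambda_1$, let $S(\lambda)$ be the least constant such that $\|f\|_H\le S(\lambda)\|B^*f\|_U$ for all $f\in E_\lambda$. Then
\[
\gamma:=\limsup_{\lambda\to\infty}\frac{\log S(\lambda)}{\sqrt\lambda}<\infty.
\]

{\rm(ii)} \citep{FZ00} For $\delta\in(0,T]$, there is a linear operator $V_\delta:H\to L^2(0,\delta;U)$ with $\|V_\delta\|\le\cC e^{\cC/\delta}$ and
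\[
e^{\delta A}x+\int_0^\delta e^{(\delta-s)A}B(V_\delta x)(s)\,ds=0,\qquad x\in H.
\]
By duality, $\|e^{\delta A}\zeta\|_H^2\le\|V_\delta\|^2\int_0^\delta\|B^*e^{sA}\zeta\|_U^2ds$ for all $\zeta\in H$.

{\rm(iii)} \citep[Davies--Gaffney estimate; see][]{CS08} For measurable $F_1,F_2\subset D$ and $s>0$,
\[
\|\chi_{F_1}e^{sA}\chi_{F_2}\|_{\mathcal L(H)}\le e^{-\dist(F_1,F_2)^2/(4s)}.
\]
\end{theorem}

By (i) and duality, $\Pi_\lambda B:U\to E_\lambda$ has a linear right inverse $J_\lambda$ with $\|J_\lambda\|\le S(\lambda)$.

\section{Finite transposition spaces and a Poisson clock}\label{sec3}

We use the classical identification of chaos kernels with functions of a finite set of times \citep[see][Chapter IV]{Meyer95}. On an auxiliary probability space, with probability $\hP$ and expectation $\hE$, let $\sigma_1<\sigma_2<\cdots$ be the arrival times of a Poisson process of rate $\kappa$. Put $\sigma_0=0$.

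Every square integrable, $\mathcal F_t$-measurable $\xi$ with values in a separable Hilbert space $X$ has a unique expansion
\[
\xi=\sum_{k\ge0}a^k\int_{0<s_1<\dots<s_k<t}\xi^{(k)}(s_1,\dots,s_k)\,dW(s_1)\cdots dW(s_k).
\]
Define $\hat\xi=\xi^{(k)}(\sigma_1,\dots,\sigma_k)$ on $\{\sigma_k<t\le\sigma_{k+1}\}$. Restricted to this event, the law of $(\sigma_1,\dots,\sigma_k)$ has the constant density $\kappa^ke^{-\kappa t}$ on the simplex. It\^o's isometry gives
\begin{equation}\label{iso}
\E\|\xi\|_X^2=e^{\kappa t}\,\hE\|\hat\xi\|_X^2.
\end{equation}

A \emph{strategy} is a square integrable $U$-valued process of the form
\[
\hat u(t)=u^{(k)}(t;\sigma_1,\dots,\sigma_k),\qquad\sigma_k<t\le\sigma_{k+1},
\]
with Borel functions $u^{(k)}$. In other words, it uses only past arrivals. Applying the above map to $u(t)$ for each $t$ gives a bijection between controls and strategies. For $v\in L^2(0,T;U)$, write
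\[
Y(t;v)=e^{tA}y_0+\int_0^te^{(t-s)A}Bv(s)\,ds,\qquad\|v\|_\kappa^2=\int_0^Te^{\kappa t}\|v(t)\|_U^2dt.
\]

\begin{lemma}\label{l-rep}
{\rm(i)} For each $t$, $\hat y(t)=Y(t;\hat u)$ a.s. Moreover,
\[
\|u\|^2=\hE\|\hat u\|_\kappa^2,\qquad R(u)^2=e^{\kappa T}\hE\|Y(T;\hat u)\|_H^2.
\]

{\rm(ii)} $u\in\dbU_M$ if and only if $\hat u(t)=0$ for $t>\sigma_{M+1}$.

{\rm(iii)} Let $\nu_j$ be the number of arrivals in $I_j=(t_{j-1},t_j]$, and let $X$ be a closed subspace of $U$. Then $u\in\dbH_{N,M}(X)$ if and only if, for $0\le j<N$,
\[
\hat u(t)=\psi_j(\nu_1,\dots,\nu_j)\,\chi_{\{\text{no arrival in }(t_j,t)\}},\qquad t\in I_{j+1},
\]
with $X$-valued functions $\psi_j$ that vanish when $\nu_1+\dots+\nu_j>M$.
\end{lemma}

\begin{proof}
Compare kernels in the mild form of \eqref{sys}. This gives $y^{(0)}(t)=Y(t;u^{(0)})$ and, for $k\ge1$,
\[
y^{(k)}(t;s_1,\dots,s_k)=e^{(t-s_k)A}y^{(k-1)}(s_k;s_1,\dots,s_{k-1})+\int_{s_k}^te^{(t-s)A}Bu^{(k)}(s;s_1,\dots,s_k)\,ds.
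\]
Induction on $k$ and \eqref{iso} prove (i). Assertion (ii) says that $u^{(k)}=0$ for $k>M$.

For (iii), use the basis $\prod_{i\le j}H_{\alpha_i}(\Delta_iW/\sqrt\tau)$, $|\alpha|\le M$, of products of Hermite polynomials. Such a product belongs to the chaos of order $|\alpha|$. Its kernel is a nonzero constant on the configurations having exactly $\alpha_i$ points in $I_i$ for each $i\le j$, and is zero elsewhere \citep[Section 1.1]{Nualart06}.
\end{proof}

So a control of chaos order $M$ is a control of the deterministic heat equation whose actuator fails at the $(M+1)$-th arrival. From now on we take $\hat y(t)=Y(t;\hat u)$ for all $t$. A deterministic strategy $v$ corresponds to the control $e^{aW(t)-\kappa t/2}v(t)$.

Call $v\in L^2(0,T;U)$ \emph{$\theta$-admissible} if $Y(T;v)=0$ and $(I-BB^*)Y(t;v)=0$ on $[\theta,T]$. These functions form a closed affine subspace, which is nonempty by Theorem \ref{th-known}(ii). Replacing a strategy by its mean preserves both constraints and does not increase the norm. Therefore
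\begin{equation}\label{Kdet}
\cK(\theta)=\min\{\|v\|_\kappa:v\text{ is $\theta$-admissible}\}.
\end{equation}

\begin{lemma}\label{l-clear}
Assume {\rm(A1)} and {\rm(A2)}. Then $0<\theta_K<T$. For each $\theta\in(\theta_K,T)$, there are $T'\in(\theta,T)$ and a $\theta$-admissible $v$ such that $\|v\|_\kappa<K$ and both $v$ and $Y(\cdot;v)$ vanish on $[T',T]$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We use a time shift, a familiar device for minimal norm controls \citep[cf.][]{WZ12}. Let $v$ be $\theta$-admissible and $0<h<\theta/2$. Extending functions by zero, put
\[
v_h=v(\cdot+h)+V_{\theta/2}\big(y_0-Y(h;v)\big).
\]
Then $Y(t;v_h)=Y(t+h;v)$ for $t\ge\theta/2$. Hence $v_h$ is $(\theta-h)$-admissible, and it vanishes with its state on $[T-h,T]$. Also $\limsup_{h\to0}\|v_h\|_\kappa\le\|v\|_\kappa$. Taking $\theta=T$ and using (A2), we get $\theta_K<T$.

If $\cK(\theta)\le K$, then $\|(I-BB^*)e^{\theta A}y_0\|_H\le K\sqrt\theta$. By (A1), this fails for small $\theta$. Thus $\theta_K>0$.

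\textbf{Step 2.} We show that the nonincreasing function $\cK$ is strictly decreasing. Suppose that $\cK(\theta_1)=\cK(\theta_2)$ with $\theta_1<\theta_2$. The minimizer $v$ in \eqref{Kdet} for $\theta_1$ is then also the minimizer for $\theta_2$. Consequently, in $L^2(0,\theta_2;U)$, the function $e^{\kappa t}v(t)$ is orthogonal to the kernel of
\[
w\mapsto\int_0^{\theta_2}e^{(\theta_2-t)A}Bw(t)\,dt.
\]
It is therefore a limit of functions $B^*e^{(\theta_2-t)A}\zeta_k$ with $\zeta_k\in H$.

Fix $\theta_3\in(\theta_1,\theta_2)$. By Theorem \ref{th-known}(ii), $e^{(\theta_2-\theta_3)A}\zeta_k$ converges to some $\zeta\in H$. Thus $v(t)=e^{-\kappa t}B^*e^{(\theta_3-t)A}\zeta$ on $(0,\theta_3)$. The formula
\[
Y(t;v)=e^{tA}y_0+t\int_0^1e^{(1-s)tA}Bv(st)\,ds
\]
now extends $Y(\cdot;v)$ holomorphically to $0<\operatorname{Re}t<\theta_3$. Since $(I-BB^*)Y(\cdot;v)$ vanishes on $(\theta_1,\theta_3)$, it vanishes on $(0,\theta_3)$. Letting $t\to0$ contradicts (A1).

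It follows that $\cK(\theta)<K$ for every $\theta>\theta_K$. Step 1, applied to the minimizer for $\theta$, gives the required function.
\end{proof}

The next lemma delivers a unit impulse before the actuator fails, except with a doubly exponentially small probability. Its cost is independent of the number of arrivals used.

\begin{lemma}\label{l-double}
Let $m\ge0$ be an integer and $0<\delta\le1/(2\kappa)$. There is a bounded scalar strategy $q\ge0$ on $(0,\infty)$, vanishing after $\delta\wedge\sigma_{m+1}$, such that $Q(t)=\int_0^tq(s)\,ds$ satisfies
\[
Q\le1,\qquad\hE\int_0^\infty q^2dt\le\frac4\delta,\qquad\hP\big(Q(\infty)<1\big)\le2^{-2^m}.
\]
\end{lemma}

\begin{proof}
Put $\beta_j=(\kappa\delta)^{2^j}/(2\kappa)$, so that $\sum_{j\ge0}\beta_j\le\delta$. For $0\le j\le m$, let $q=1/\beta_j$ on $(\sigma_j,\sigma_{j+1}]$ as long as $Q<1$. Otherwise let $q=0$. Then $q$ is positive on an initial time interval, and its $j$-th phase lasts at most $\beta_j$. So $q$ vanishes after $\delta$.

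If $Q(\sigma_j)<1$, then $\sigma_{i+1}-\sigma_i<\beta_i$ for all $i<j$. Hence
\[
\hP\big(Q(\sigma_j)<1\big)\le\prod_{i<j}\kappa\beta_i=2^{-j}(\kappa\delta)^{2^j-1},\qquad0\le j\le m+1.
\]
The case $j=m+1$ gives the bound on the probability. The $j$-th phase contributes at most $\beta_j^{-1}\hP(Q(\sigma_j)<1)\le2^{1-j}/\delta$ to $\hE\int q^2dt$. Summing over $j$ finishes the proof.
\end{proof}

To \emph{start $q$ at $\sigma_k$} will mean to apply this lemma to the arrivals after $\sigma_k$, with time counted from $\sigma_k$. These shifted arrivals are independent of $\sigma_1,\dots,\sigma_k$.

\section{Optimal error for a given chaos order}\label{sec4}

Throughout this section, $\Lambda=M\log M$, and $o(1)$ refers to $M\to\infty$. We first construct controls, then prove a lower bound of the same order, and finally match the constants on an interval.

\subsection{Construction of controls}

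\begin{theorem}\label{th-upper}
Assume {\rm(A1)} and {\rm(A2)}, and let $\theta\in(\theta_K,T)$ and $g>\gamma$. There are $K'<K$ and $T'<T$ such that, for all large $M$, some $u_M\in\dbU_M$ vanishes on $(T',T)$ and satisfies
\[
\|u_M\|\le K',\qquad R(u_M)\le\exp\Big(-\frac{T-\theta+o(1)}{g^2}\,\Lambda^2\Big).
\]
\end{theorem}

\begin{proof}
The strategy follows a null control until many arrivals have occurred. It then tries to finish within time $1/M$. If almost all the remaining arrivals fall into that short interval, it uses one very large impulse. We give the details in three steps.

\textbf{Step 1.} We define the strategy. Take $v$ and $T'$ from Lemma \ref{l-clear}, and write $Y=Y(\cdot;v)$. Set
\[
m=\big\lceil M/\sqrt{\log M}\,\big\rceil,\qquad\delta=1/M,\qquad\lambda=(\Lambda/g)^2.
\]
Let $M$ be so large that $2m<M$, $\delta\le1/(2\kappa)$, $\theta+2\delta\le T'$ and $\lambda\ge\lambda_1$. Let $q$ be given by Lemma \ref{l-double} for these $m$ and $\delta$. Up to time $\sigma_m$, put $\hat u=v$. After $\sigma_m$ there are two cases.

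\emph{Case 1: $\sigma_m\ge\theta$.} Start $q$ at $\sigma_m$. Put
\begin{equation}\label{case1}
\hat u=(1-Q)v-qB^*Y\quad\text{on }(\sigma_m,\sigma_{2m+1}],
\end{equation}
and $\hat u=0$ afterwards. Since $BB^*Y=Y$ on $[\theta,T]$, we have $\hat y=(1-Q)Y$ on $[\sigma_m,\sigma_{2m+1}]\cap[0,T]$. Thus $\hat y(T)=0$ if $Q(\infty)=1$. In any event, $\|\hat y(T)\|_H\le\max_t\|Y(t)\|_H$.

\emph{Case 2: $\sigma_m<\theta$.} Put
\[
\hat u(t)=\big(V_\delta Y(\sigma_m)\big)(t-\sigma_m),\qquad\sigma_m<t\le(\sigma_m+\delta)\wedge\sigma_{M-m}.
\]
If $\sigma_{M-m}\ge\sigma_m+\delta$, the state reaches zero, and we put $\hat u=0$ afterwards. There remains the event
\[
F=\{\sigma_m<\theta,\ \sigma_{M-m}<\sigma_m+\delta\}.
\]
On $F$, write $\sigma=\sigma_{M-m}$ and $x=\hat y(\sigma)$. By Theorem \ref{th-known}(ii), $\|x\|_H\le\cC e^{\cC M}$. Start $q$ at $\sigma$, and put
\[
\hat u(t)=-q(t)J_\lambda e^{(t-\sigma)A}\Pi_\lambda x,\qquad t>\sigma.
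\]
This part vanishes after $(\theta+2\delta)\wedge\sigma_{M+1}$, and its $L^1$-norm in time is at most $S(\lambda)\|x\|_H$. As $\Pi_\lambda BJ_\lambda=I$ and $S(\lambda)\ge1$, we obtain
\begin{equation}\label{lowhigh}
\begin{aligned}
\Pi_\lambda\hat y(T)&=(1-Q(\infty))e^{(T-\sigma)A}\Pi_\lambda x,\\
\|(I-\Pi_\lambda)\hat y(T)\|_H&\le2S(\lambda)e^{-\lambda(T-\theta-2\delta)}\|x\|_H.
\end{aligned}
\end{equation}

In both cases $\hat u$ uses only past arrivals and vanishes after $T'\wedge\sigma_{M+1}$. By Lemma \ref{l-rep}, it defines a control $u_M\in\dbU_M$.

\textbf{Step 2.} We estimate the norm. The bound $\hP(\sigma_k<s)\le(\kappa s)^k/k!$ gives
\[
\hP(\sigma_m<T)\le e^{-(1+o(1))M\sqrt{\log M}},\qquad
\hP(F)\le\frac{(\kappa/M)^{M-2m}}{(M-2m)!}=e^{-(2+o(1))\Lambda}.
\]
The part of the strategy before $\sigma_m$ contributes at most $\|v\|_\kappa^2$ to $\|u_M\|^2$. For the other parts, we use Lemma \ref{l-double} conditionally on the past, together with $\|V_\delta\|\le\cC e^{\cC M}$. This yields
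\begin{equation}\label{cost}
\|u_M\|^2\le\|v\|_\kappa^2+\cC e^{\cC M}\hP(\sigma_m<T)+\cC e^{\cC M}S(\lambda)^2\hP(F).
\end{equation}
Since $S(\lambda)\le e^{(\gamma/g+o(1))\Lambda}$ and $\gamma<g$, the last two terms tend to zero. Any $K'\in(\|v\|_\kappa,K)$ will do.

\textbf{Step 3.} We estimate the error. By Case 1, \eqref{lowhigh} and Lemma \ref{l-double},
\[
R(u_M)^2\le\cC e^{\cC M}2^{-2^m}+\cC e^{\cC M}S(\lambda)^2\hP(F)\,e^{-2\lambda(T-\theta-2\delta)}.
\]
As in \eqref{cost}, the factor in front of the last exponential tends to zero. The first term is negligible because $2^m/\Lambda^2\to\infty$.
\end{proof}

\subsection{A lower bound in any domain}

The obstruction is the event that all $M+1$ arrivals fall into a short interval. During that interval, heat has almost no time to leave the control region. Put
\[
\delta_M=\frac1{M\log^2M},\qquad D_\rho=\{x\in D:\dist(x,D_0)<\rho\}\quad(\rho>0).
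\]
The probability of exactly $M+1$ arrivals in an interval of length $\delta_M$ is
\begin{equation}\label{pM}
p_M=e^{-\kappa\delta_M}\frac{(\kappa\delta_M)^{M+1}}{(M+1)!}=e^{-(2+o(1))\Lambda}.
\end{equation}

\begin{lemma}\label{l-key}
Let $M\ge3$, $u\in\dbU_M$, $v=\hE\hat u$, $\rho>0$ and $0\le t\le T-\delta_M$. For every $f\in E_\lambda$,
\begin{equation}\label{key}
\sqrt{p_M}\,\big|\lan e^{\delta_MA}Y(t;v),f\ran_H\big|
\le\|u\|\Big(\|f\|_{L^2(D_\rho)}+e^{-\frac{\rho^2}4\Lambda\log M}\|f\|_H\Big)+e^{\lambda(T-t)}R(u)\|f\|_H.
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta_M\le1$. Let $F$ be the event that there are exactly $M+1$ arrivals in $(t,t+\delta)$. On $F$, the strategy vanishes after $t+\delta$. Hence, on $F$,
\[
\lan\hat y(T),e^{-(T-t-\delta)A}f\ran_H=\lan e^{\delta A}\hat y(t),f\ran_H+\int_t^{t+\delta}\lan\hat u(s),B^*e^{(t+\delta-s)A}f\ran_Uds.
\]
Multiply by $\chi_F$ and take expectations. Since $F$ is independent of $\hat y(t)$, the first term on the right gives $p_M\lan e^{\delta A}Y(t;v),f\ran_H$. By Theorem \ref{th-known}(iii),
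\[
\|B^*e^{sA}f\|_U\le\|f\|_{L^2(D_\rho)}+e^{-\rho^2/(4\delta)}\|f\|_H,\qquad0<s\le\delta.
\]
Apply the Cauchy--Schwarz inequality and Lemma \ref{l-rep}(i) to the other two terms, and divide by $\sqrt{p_M}$.
\end{proof}

\begin{remark}
The closest earlier argument is that of \citet{HL26}. They combine products of Brownian increments over short intervals with the Davies--Gaffney estimate to disprove null controllability for a noise coefficient supported away from $D_0$. Our system is null controllable, and the obstruction comes from the degree of the control. Lower bounds from short-time heat kernel estimates also appear in \citet{Miller04}. The use of finite propagation speed in the next proof follows \citet{CGT82}.
\end{remark}

\begin{theorem}\label{th-lower}
Assume {\rm(A1)} and {\rm(A2)}. Then $\gamma\ge d_0$, $r_M>0$ for every $M$, and
\begin{equation}\label{main}
\frac{T-\theta_K}{\gamma^2}\le\liminf_{M\to\infty}\frac{\log(1/r_M)}{(M\log M)^2}\le\limsup_{M\to\infty}\frac{\log(1/r_M)}{(M\log M)^2}\le\frac T{d_0^2}.
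\end{equation}
\end{theorem}

\begin{proof}
Fix $0<g<d_1<d_1+\rho<d_0$, and put $\varphi=y_0\chi_{\{\dist(\cdot,D_0)>d_1+\rho\}}\ne0$. The function
\[
w(s)=\sum_i\cosh\big(s\sqrt{\lambda-\lambda_i}\big)\lan\varphi,\phi_i\ran_H\phi_i
\]
solves $w_{ss}=\Delta w+\lambda w$ with the Dirichlet condition and initial data $(\varphi,0)$. This equation has propagation speed one, so $w(d_1)=0$ on $D_\rho$. For $\lambda_i>\lambda$, the multiplier in the sum is a cosine. Thus $\|(I-\Pi_\lambda)w(d_1)\|_H\le\|\varphi\|_H$. It follows that $f_\lambda=\Pi_\lambda w(d_1)/\cosh(d_1\sqrt\lambda)$ satisfies
\[
f_\lambda\in E_\lambda,\qquad\|f_\lambda\|_H\le\|\varphi\|_H,\qquad\|f_\lambda\|_{L^2(D_\rho)}\le2e^{-d_1\sqrt\lambda}\|\varphi\|_H.
\]
For $\lambda_i\le\lambda$, the ratio $\cosh(d_1\sqrt{\lambda-\lambda_i})/\cosh(d_1\sqrt\lambda)$ lies in $[0,1]$, and it tends to $1$ for fixed $i$. Hence $f_\lambda\to\varphi$ in $H$ as $\lambda\to\infty$. In particular $\gamma\ge d_1$, and so $\gamma\ge d_0$.

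Let $u\in\dbU_M$ with $\|u\|\le K$. Apply \eqref{key} with $t=0$, $\lambda=(\Lambda/g)^2$ and $f=f_\lambda$. Since $\lan e^{\delta_MA}y_0,f_\lambda\ran_H\to\|\varphi\|_H^2$, the left side is $e^{-(1+o(1))\Lambda}$. The first term on the right is $O(e^{-d_1\Lambda/g})$, which is of smaller order. Therefore, uniformly in $u$,
\[
R(u)\ge\exp\big(-T\Lambda^2/g^2-\cC\Lambda\big)
\]
for large $M$. Since $r_M$ is nonincreasing, it is always positive. Letting $g\uparrow d_0$ gives the last inequality in \eqref{main}. The first follows from Theorem \ref{th-upper} as $\theta\downarrow\theta_K$ and $g\downarrow\gamma$.
\end{proof}

\subsection{The exact constant on an interval}

For $b\in(0,\pi)$, write $\gamma_b=2\log\cot(b/4)$. A direct computation gives
\[
\cosh\gamma_b=\frac{3+\cos b}{1-\cos b}.
\]

\begin{theorem}\label{th-1d}
Let $D=(0,\pi)$ and $D_0=(0,b)$ with $0<b<\pi$. Under {\rm(A1)} and {\rm(A2)}, we have $\gamma=\gamma_b$ and
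\[
\lim_{M\to\infty}\frac{\log(1/r_M)}{(M\log M)^2}=\frac{T-\theta_K}{\gamma_b^2}.
\]
\end{theorem}

\begin{proof}
We show that $\gamma\le\gamma_b$ and that the upper limit is at most $(T-\theta_K)/\gamma_b^2$. Both assertions then follow from \eqref{main}.

\textbf{Step 1.} We prove that $\gamma\le\gamma_b$. Every $f\in E_{n^2}$ has the form $f(x)=\sin x\,P(\cos x)$ with $\deg P<n$, and
\[
\|B^*f\|_U^2=\int_{\cos b}^1P(\xi)^2\sqrt{1-\xi^2}\,d\xi.
\]
Let $\mu=\max_{[\cos b,1]}|P|$. By Markov's inequality for polynomials, $|P|\ge\mu/2$ on a subinterval of $[\cos b,1]$ of length $cn^{-2}$. Hence $\mu\le\cC n^{3/2}\|B^*f\|_U$. Chebyshev's bound for the growth of a polynomial outside an interval gives $\max_{[-1,1]}|P|\le\mu\cosh((n-1)\gamma_b)$. Thus $S(n^2)\le\cC n^{3/2}e^{n\gamma_b}$.

\textbf{Step 2.} We choose the time at which Lemma \ref{l-key} will be applied. Take $u_M\in\dbU_M$ with $\|u_M\|\le K$ and $R(u_M)\le2r_M$, and put $v_M=\hE\hat u_M$. Pass to a subsequence that realizes the upper limit of $\Lambda^{-2}\log(1/r_M)$ and along which $v_M\rightharpoonup v$ in $L^2(0,T;U)$. Then $\|v\|_\kappa\le K$. Also $Y(T;v)=0$, because $\|Y(T;v_M)\|_H\le2r_M\to0$. Write $Y=Y(\cdot;v)$.

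Let $k(s,x,\xi)$ be the Dirichlet heat kernel, extended by zero for $s\le0$. By the method of images, it is smooth on $\mathbb R\times[b',\pi]\times[0,b]$ for every $b'\in(b,\pi)$. In particular, $Y$ is a smooth solution of the heat equation on $(0,T)\times(b,\pi]$, and it vanishes at $x=\pi$.

Fix $\theta\in(0,\theta_K)$. We claim that
\begin{equation}\label{flux}
\partial_xY(t,\pi)\ne0\quad\text{for some }t\in(\theta,T).
\end{equation}
Otherwise, the extension of $Y$ by zero solves the heat equation on $(\theta,T)\times(b,\infty)$. It is analytic in $x$, so it vanishes there. Then $v$ is $\theta$-admissible, and $\cK(\theta)\le K$. This contradicts $\theta<\theta_K$.

Fix $t$ as in \eqref{flux}, and fix $b'\in(b,\pi)$. The functions $\eta_M=e^{\delta_MA}Y(t;v_M)$ are bounded in $H$, and
\[
\eta_M(x)=\big(e^{(t+\delta_M)A}y_0\big)(x)+\int_0^t\!\int_0^bk(t+\delta_M-s,x,\xi)v_M(s,\xi)\,d\xi\,ds.
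\]
On $[b',\pi]$ they are bounded in $C^2$ and converge pointwise to $Y(t,\cdot)$. They therefore converge in $C^1[b',\pi]$. Since $\eta_M(\pi)=0$, \eqref{flux} provides $x_0\in(b',\pi)$, $c>0$ and a fixed sign such that, for large $M$,
\begin{equation}\label{sign}
\pm\eta_M(x)\ge c(\pi-x),\qquad x\in[x_0,\pi].
\end{equation}

\textbf{Step 3.} We test against Chebyshev polynomials $\mathsf T_j$. Fix $0<g<\gamma_{b'}$, let $n=\lceil\Lambda/g\rceil$, and put
\[
f_n(x)=\sin x\;\mathsf T_{n-1}\Big(\frac{1+\cos b'-2\cos x}{1-\cos b'}\Big)\in E_{n^2}.
\]
On $[0,b']$ we have $|f_n|\le1$. On $[b',\pi]$ we have $f_n(x)=\sin x\cosh((n-1)G(x))$, where $G$ is continuous, independent of $n$, and increases strictly from $0$ to $\gamma_{b'}$. Hence $\|f_n\|_H\le\cC e^{n\gamma_{b'}}$. By \eqref{sign},
\[
|\lan\eta_M,f_n\ran_H|\ge c\int_{x_0}^\pi(\pi-x)f_n(x)\,dx-\cC e^{nG(x_0)}=e^{(\gamma_{b'}+o(1))n}.
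\]

Apply \eqref{key} at time $t$, with $\rho=b'-b$, $\lambda=n^2$ and $f=f_n$. By \eqref{pM}, the left side is at least $e^{(\gamma_{b'}/g-1+o(1))\Lambda}$, which tends to infinity. The first term on the right stays bounded. Thus, for large $M$ in the subsequence,
\[
2r_M\ge R(u_M)\ge\exp\big(-n^2(T-t)-\cC n\big).
\]
The upper limit is therefore at most $(T-\theta)/g^2$. Let $g\uparrow\gamma_{b'}$, then $b'\downarrow b$, and finally $\theta\uparrow\theta_K$.
\end{proof}

\section{Minimal dimension of a finite transposition space}\label{sec5}

We now discretize time and space. The first lemma shows that the terminal error cannot be of smaller order than $\tau$. It rests on the loss of information inside a time step, in the spirit of \citet{CC80}.

\begin{lemma}\label{l-N}
If $y_0\ne0$, there is $c>0$ such that $R(u)\ge c/N$ for all $N,M$ and all $u\in\dbH_{N,M}(U)$.
\end{lemma}

\begin{proof}
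Choose $i$ with $\lan y_0,\phi_i\ran_H\ne0$. Let $h_j$ be the constant value of $\lan Bu^{(0)}(t),\phi_i\ran_H$ on $I_j$, and put $h(t)=e^{-\lambda_i(T-t)}h_j$ there. If there is no arrival before $T$, then $\lan\hat y(T),\phi_i\ran_H$ equals
\[
\alpha_0=e^{-\lambda_iT}\lan y_0,\phi_i\ran_H+\int_0^Th(t)\,dt.
\]
If there is exactly one arrival, at $s\in I_j$, then by Lemma \ref{l-rep}(iii) it equals
\[
\alpha_1(s)=c_j+\int_{t_{j-1}}^sh(t)\,dt,
\]
with a real number $c_j$ independent of $s$. Thus $|\alpha_1(s)-\alpha_1(s')|\ge e^{-\lambda_iT}|h_j||s-s'|$ on $I_j$, and
\[
\int_{I_j}\alpha_1^2\,ds\ge\frac1{2\tau}\int_{I_j}\!\int_{I_j}|\alpha_1(s)-\alpha_1(s')|^2ds\,ds'\ge c\tau^3h_j^2.
\]
Since $R(u)^2\ge\alpha_0^2+\kappa\int_0^T\alpha_1^2ds$, we conclude that
\[
e^{-\lambda_iT}|\lan y_0,\phi_i\ran_H|\le|\alpha_0|+\Big(T\tau\sum_jh_j^2\Big)^{1/2}\le\cC R(u)/\tau.\qedhere
\]
\end{proof}

Conversely, the order $\tau$ is attained without any regularity of the control. This matters because the controls of Theorem \ref{th-upper} vary on time scales far below the step size that we shall use.

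\begin{lemma}\label{l-transfer}
Let $T'<T$ and $4\tau\le T-T'$. For each $u\in\dbU_M$ vanishing on $(T',T)$ and each $n$, there is $w\in B^*\dbH_{N,M}(\dbS_n)$ with
\[
\|w\|\le e^{\kappa\tau}\|u\|,\qquad R(w)\le R(u)+\cC\big(\tau+e^{-\lambda_{n+1}(T-T')/2}\big)\|u\|,
\]
where $\cC$ depends only on $\kappa$, $T$ and $T'$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We average the strategy and delay it by one step. Let $\cG$ be the $\sigma$-field generated by $\nu_1,\dots,\nu_N$, and put
\[
\xi_j=\frac1\tau\hE\Big(\int_{I_j}\hat u(t)\,dt\;\Big|\;\cG\Big).
\]
By independence of increments, $\xi_j$ is a function of $\nu_1,\dots,\nu_j$. It vanishes if $\sigma_{M+1}\le t_{j-1}$. Jensen's inequality gives
\begin{equation}\label{xi}
\tau\,\hE\|\xi_j\|_U^2\le\hE\int_{I_j}\|\hat u(t)\|_U^2dt.
\end{equation}
Let $\tilde u=0$ on $I_1$ and $\tilde u=\xi_j$ on $I_{j+1}$. Then $\tilde u$ vanishes after $T''=(T+T')/2$, and
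\[
Y(T;\tilde u)-\hE\big(\hat y(T)\,|\,\cG\big)
=\hE\Big(\sum_{j<N}\frac1\tau\int_{I_j}\!\int_{I_{j+1}}\big(e^{(T-s)A}-e^{(T-t)A}\big)B\hat u(t)\,ds\,dt\;\Big|\;\cG\Big).
\]
The map $t\mapsto e^{(T-t)A}$ is Lipschitz in the operator norm on $[0,T'']$. So this difference has $L^2(\hP)$-norm at most $\cC\tau\|u\|$.

\textbf{Step 2.} We impose the form required by Lemma \ref{l-rep}(iii). Let $\hat w_1=0$ on $I_1$ and
\[
\hat w_1(t)=\xi_j\,\chi_{\{\nu_1+\dots+\nu_j\le M\}}\,\chi_{\{\text{no arrival in }(t_j,t)\}},\qquad t\in I_{j+1}.
\]
Then $w_1\in\dbH_{N,M}(U)$, and $\|w_1\|\le e^{\kappa\tau}\|u\|$ by \eqref{xi}. Moreover, $\int_0^T\|\tilde u-\hat w_1\|_Udt\le\tau(X_1+X_2)$, where
\[
X_1=\sum_{j<N}\|\xi_j\|_U\chi_{\{\sigma_{M+1}\in I_j\}},\qquad X_2=\sum_{j<N}\|\xi_j\|_U\,\nu_{j+1}.
\]

The events in $X_1$ are disjoint and belong to $\cG$. Let $t\in I_j$. If $\hat u(t)\ne0$ and $\sigma_{M+1}\in I_j$, there is an arrival in $[t,t_j]$. The latter event is independent of $\hat u(t)$ and has probability at most $\kappa\tau$. Therefore
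\[
\hE X_1^2\le\sum_j\frac1\tau\int_{I_j}\hE\big(\|\hat u(t)\|_U^2\chi_{\{\sigma_{M+1}\in I_j\}}\big)dt\le\kappa\|u\|^2.
\]
The variables $\|\xi_j\|_U(\nu_{j+1}-\kappa\tau)$ are martingale differences. Together with \eqref{xi}, this gives $(\hE X_2^2)^{1/2}\le(\sqrt\kappa+\kappa\sqrt T)\|u\|$. By Step 1 and Lemma \ref{l-rep}(i),
\[
R(w_1)\le R(u)+\cC\tau\|u\|.
\]

\textbf{Step 3.} We discretize in space. Let $P_n$ be the orthogonal projection of $U$ onto $B^*\dbS_n$, and put $w=P_nw_1$. Then $w\in B^*\dbH_{N,M}(\dbS_n)$ and $\|w\|\le\|w_1\|$. The function $B(\hat w_1-\hat w)$ takes values in $\dbS_n^\perp$ and vanishes after $T''$. Hence $R(w)\le R(w_1)+\cC e^{-\lambda_{n+1}(T-T'')}\|u\|$.
\end{proof}

\begin{theorem}\label{th-dim}
Assume {\rm(A1)} and {\rm(A2)}, and let $\Psi(\eps)=\log^{3/2}(1/\eps)/\log\log(1/\eps)$. Then
\[
\frac{2d_0}{\sqrt T}\le\liminf_{\eps\to0}\frac{\log\cN(\eps)}{\Psi(\eps)}\le\limsup_{\eps\to0}\frac{\log\cN(\eps)}{\Psi(\eps)}\le\frac{2\gamma}{\sqrt{T-\theta_K}}.
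\]
If moreover $D=(0,\pi)$ and $D_0=(0,b)$, then
\[
\lim_{\eps\to0}\frac{\log\cN(\eps)}{\Psi(\eps)}=\frac{4\log\cot(b/4)}{\sqrt{T-\theta_K}}.
\]
\end{theorem}

\begin{proof}
Write $L=\log(1/\eps)$. For $\beta>0$, the large solution of $\beta(M\log M)^2=L$ satisfies
\begin{equation}\label{inv}
M=\Big(\frac2{\sqrt\beta}+o(1)\Big)\frac{\sqrt L}{\log L}\qquad\text{as }\eps\to0.
\end{equation}

For the lower bounds, let $\beta=T/d_0^2$ in general, and $\beta=(T-\theta_K)/\gamma_b^2$ on the interval. Suppose that $u\in B^*\dbH_{N,M}(\dbS_n)$, $\|u\|\le K$ and $R(u)\le\eps$. Lemma \ref{l-N} gives $N\ge c/\eps$. Also $0<r_M\le\eps$. By Theorem \ref{th-lower} or Theorem \ref{th-1d}, $M\ge M_\eps$ for an integer $M_\eps$ satisfying \eqref{inv}. The dimension \eqref{dim} is nondecreasing in $M$, so
\[
\log\dim\dbH_{N,M}(\dbS_n)\ge(M_\eps+1)\log\frac N{M_\eps+1}\ge\Big(\frac2{\sqrt\beta}+o(1)\Big)\Psi(\eps).
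\]

For the upper bounds, take $\theta$ and $g$ as in Theorem \ref{th-upper}, and put $\beta=(T-\theta)/g^2$. There is an integer $M$ satisfying \eqref{inv} for which $R(u_M)\le\eps/2$. Apply Lemma \ref{l-transfer} to $u_M$, with $N=\lceil\cC/\eps\rceil$ and $\lambda_{n+1}\ge\cC L$ for a large constant $\cC$. By Weyl's law, we can take $n=O(L^{\ell/2})$. For small $\eps$, the resulting control has norm at most $e^{\kappa\tau}K'\le K$ and error at most $\eps$. Thus
\[
\log\cN(\eps)\le\log\big(nN^{M+1}\big)=\Big(\frac2{\sqrt\beta}+o(1)\Big)\Psi(\eps).
\]
Let $\theta\downarrow\theta_K$ and $g\downarrow\gamma$, and recall that $\gamma=\gamma_b$ on the interval.
\end{proof}

\begin{remark}
In particular, $\eps^p\cN(\eps)\to\infty$ for every $p>0$. This holds however the control is selected from the space. It holds even for $y_0=\phi_1$, provided that $D_0$ is not dense in $D$.
\end{remark}

\section{The Galerkin control and control on the whole domain}\label{sec6}

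For \eqref{sys}, the dual functional of \citet[Section 2]{LWWZ21} is
\[
\mathfrak J(z_T)=\tfrac12\|B^*z\|^2+\lan y_0,z(0)\ran_H,
\]
where $dz=-(Az+aZ)dt+Z\,dW$ and $z(T)=z_T$. The natural truncation is to minimize $\mathfrak J$ over all $z_T$ with $\Gamma_Mz_T=z_T$. Let $u^M$ be the control of least norm such that $\Gamma_My(T)=0$. By the duality identity
\[
\E\lan y(T),z_T\ran_H=\lan y_0,z(0)\ran_H+\E\int_0^T\lan u,B^*z\ran_Udt,
\]
the control $u^M$ lies in the closure of the corresponding set of processes $B^*z$, and
\[
\mathfrak J(z_T)=\tfrac12\|B^*z-u^M\|^2-\tfrac12\|u^M\|^2.
\]
So $B^*z\to u^M$ along every minimizing sequence. The next result shows that this control is far from optimal, even with no discretization in time or space.

\begin{proposition}
If $y_0\ne0$, then $u^M\in\dbU_M$ and $R(u^M)\ge\big(c/(M+1)\big)^{M+1}$.
\end{proposition}

\begin{proof}
Write $u=u^M$. The constraint means that $\hat y(T)=0$ a.s. on $\{\sigma_{M+1}\ge T\}$. Switching the strategy off after $\sigma_{M+1}$ preserves this constraint. Hence $u\in\dbU_M$ by minimality.

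Put $\cC_1=e^{\kappa T/2}\|V_{T/2}\|$. We claim that for $0\le k\le M$, a.s. on $\{\sigma_k\le T/2\}$,
\begin{equation}\label{dp}
\int_{\sigma_k}^T\|u^{(k)}(t;\sigma_1,\dots,\sigma_k)\|_U^2dt\le\cC_1^2\|\hat y(\sigma_k)\|_H^2.
\end{equation}
Given $\sigma_1,\dots,\sigma_k$, the probability of no further arrival before $t$ is at least $e^{-\kappa t}$. So the left side of \eqref{dp} is at most the conditional expectation of $\int_{\sigma_k}^Te^{\kappa t}\|\hat u(t)\|_U^2dt$. On the event where \eqref{dp} fails, replace the strategy after $\sigma_k$ by the null control $V_{T/2}\hat y(\sigma_k)$. Its cost is at most the right side of \eqref{dp}, and the constraint is preserved. By minimality, that event has probability zero.

Choose $\eta>0$ with $\eta^2\le T/2$ and $\cC_1\eta e^{\cC_1\eta}\|y_0\|_H\le\frac12\|e^{TA}y_0\|_H$. Consider the event
\[
F=\big\{\sigma_{k+1}-\sigma_k\le\eta^2/(M+1)^2\text{ for }k=0,\dots,M\big\}.
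\]
On $F$, \eqref{dp} gives
\[
\int_{\sigma_k}^{\sigma_{k+1}}\|\hat u\|_Udt\le\frac{\cC_1\eta}{M+1}\|\hat y(\sigma_k)\|_H,\qquad0\le k\le M.
\]
By induction, $\|\hat y(\sigma_k)\|_H\le e^{\cC_1\eta}\|y_0\|_H$ for these $k$. Summing over $k$, we get $\int_0^T\|\hat u\|_Udt\le\frac12\|e^{TA}y_0\|_H$. Thus $\|\hat y(T)\|_H\ge\frac12\|e^{TA}y_0\|_H$ on $F$. Since $\hP(F)\ge(c/(M+1))^{2(M+1)}$, the assertion follows from Lemma \ref{l-rep}(i).
\end{proof}

Finally, we show that the exponent $(M\log M)^2$ is caused by the localization of the control.

\begin{proposition}
Let $D_0=D$ and $y_0\ne0$, and assume {\rm(A2)}. Then $c2^M\le\log(1/r_M)\le\cC2^M$ for all large $M$.
\end{proposition}

\begin{proof}
Let $v$ be the minimizer in \eqref{Kdet} for $\theta=T$, and fix an integer $m_0\ge1$. For $M\ge m_0$, follow $v$ until $\sigma_{m_0}$. Then use the expression in \eqref{case1} until $\sigma_{M+1}$, where $q$ is started at $\sigma_{m_0}$ with parameters $m=M-m_0$ and $\delta=1/(2\kappa)$. Since $BB^*=I$, the argument of Case 1 gives
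\[
\|u\|^2\le\cK(T)^2+\cC\,\hP(\sigma_{m_0}<T),\qquad R(u)^2\le\cC\,2^{-2^{M-m_0}},
\]
with $\cC$ independent of $m_0$. A large fixed $m_0$ makes $\|u\|\le K$, which proves the first inequality.

For the second, let $u\in\dbU_M$, $\|u\|\le K$ and $R=R(u)\le1$. Choose $i$ with $\lan y_0,\phi_i\ran_H\ne0$. The process $x(t)=e^{\lambda_it}\lan y(t),\phi_i\ran_H$ solves $dx=h\,dt+ax\,dW$, where $\E\int_0^Th^2dt\le\cC$. Let $x_k$ and $h_k$ be the components in the $k$-th chaos. Then $x_{k+1}(0)=0$ and $dx_{k+1}=h_{k+1}dt+ax_k\,dW$. By It\^o's formula,
\[
\kappa\,\E\int_0^Tx_k^2\,dt=\E\,x_{k+1}(T)^2-2\,\E\int_0^Th_{k+1}x_{k+1}\,dt.
\]
Put $X_k=R^2+\E\int_0^Tx_k^2dt$. There is a constant $\cC_2$ such that $X_k\le\cC_2\sqrt{X_{k+1}}$ for $k<M$ and, since $h_{M+1}=0$, also $X_M\le\cC_2^2R^2$. Iteration gives $X_0\le\cC_2^2R^{2^{1-M}}$. On the other hand, $x_0(0)\ne0$ is fixed and $|x_0(t)-x_0(0)|\le\cC\sqrt t$, so $X_0\ge c$. Hence $R\ge\exp(-\cC2^M)$.
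\end{proof}

\end{document}
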